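\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\A}{\mathbf{A}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\fE}{\mathfrak{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\mathrm{id}}
\allowdisplaybreaks

\begin{document}
\title{Time-Varying Classical-Quantum Arbitrarily Varying Wiretap Channels:
A Quantitative Ahlswede Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a quantitative Ahlswede dichotomy for arbitrarily varying
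classical-quantum wiretap channels whose law may change at every use, in a
way known to all parties. The input alphabet, the state set and the output
dimensions are finite and fixed. There are no cost constraints, and the jammer
does not observe the transmission. To each use we attach a single-letter
fidelity defect, which vanishes exactly when that use is symmetrizable. Let
$\Delta_n$ be the sum of the first $n$ defects. The deterministic secrecy
capacity equals the randomness-assisted secrecy capacity if
$\Delta_n\to\infty$, and it is zero otherwise. With common randomness taking
$K_n$ values, the criterion becomes $\Delta_n+\ln K_n\to\infty$. If
$\Delta_n+\ln K_n=o(n)$, then at every positive rate below the
randomness-assisted capacity the least error probability is
$e^{-\Theta(\Delta_n)}/K_n$, up to constant factors. As an application, every
infinite set of non-symmetrizable uses of a fixed channel, however sparse,
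restores the full randomness-assisted secrecy capacity of a symmetrizable
channel.
\end{abstract}

\tableofcontents

\section{Introduction}

An arbitrarily varying wiretap channel exposes a transmission to two attacks. A
jammer, who knows the code, selects the channel state at each use, and an
eavesdropper receives a second output. Shared randomness protects against the
jammer even if the eavesdropper knows it. The Ahlswede dichotomy says when this
resource can be dispensed with.

Ahlswede \cite{Ahl} showed that the deterministic capacity of a classical
arbitrarily varying channel is either zero or equal to its randomness-assisted
capacity. By the work of Ericson \cite{Eri} and of Csisz\'ar and Narayan
\cite{CN}, symmetrizability decides between the two cases. Ahlswede and
Blinovsky \cite{AB} treated classical-quantum channels. Boche, Cai, Deppe and
N\"otzel \cite[Theorem 3.1]{BCDN} added the eavesdropper. They proved that the
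deterministic secrecy capacity is zero if the legal channel is symmetrizable,
and equals the randomness-assisted secrecy capacity otherwise. Their proof also
shows that common randomness with $n^3$ values suffices at block length $n$.

The same authors later found a multi-letter formula for this capacity
\cite{BCDN2} and characterized its discontinuities and its super-activation
\cite{BCDN3}. Classical counterparts, and results on semantic security, are in
\cite{NWB,GCP}. Jammers with quantum inputs are studied in \cite{BDNW,CYB}.
For message transmission over stationary quantum channels, Boche and N\"otzel
\cite{BN} showed that a finite amount of common randomness suffices for a fixed
positive error. Hughes and Thomas \cite{HT} bounded the error exponents of
stationary classical arbitrarily varying channels.

The dichotomy of \cite{BCDN} concerns one channel that is used again and again,
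and it treats symmetrizability as a yes-or-no property. It does not say how much
non-symmetrizability a code needs. This matters if the channel is almost
symmetrizable, if it drifts towards a symmetrizable channel, or if it is
non-symmetrizable only on rare occasions. The closest earlier work on this
question is by Pereg and Steinberg \cite{PS}. They consider classical channels,
without an eavesdropper, that depend on a known sequence of parameters from a
finite set. Their Theorem 6 assumes that either no use or a linear number of
uses is non-symmetrizable. Their Remark 3 shows that, without cost constraints,
$(\log n)^a$ such uses suffice for any $a>1$.

We give a necessary and sufficient condition, with secrecy and with quantum
outputs. It applies to every sequence $N_1,N_2,\ldots$ of channels on fixed
finite alphabets and fixed finite-dimensional spaces. We define a single-letter
\emph{defect} $h(N)$, which measures by fidelity how far $N$ is from being
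symmetrizable, and we put $\Delta_n=\sum_{i\le n}h(N_i)$. The results are as
follows.
\begin{itemize}
\item The deterministic secrecy capacity equals the randomness-assisted one if
$\sum_i h(N_i)$ diverges, and it is zero if the series converges. With
$K_n$-valued common randomness, the condition is $\Delta_n+\ln K_n\to\infty$
(Theorem \ref{thm:dich}). Constant sequences give all parts of
\cite[Theorem 3.1]{BCDN}.
\item The dichotomy follows from upper and lower bounds on the error at finite
block length, with constants that are uniform over all channels of the given
size (Theorem \ref{thm:finite}). The codes in the upper bound control the
maximal error and have exponentially small leakage for every message
distribution.
\item For a stationary channel with small defect, and at a positive rate below
the randomness-assisted capacity, the error exponent of deterministic secure
codes is of order $h(N)$ (Corollary \ref{cor:stat}).
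\end{itemize}
The summability condition has the same form as Kakutani's criterion for
infinite product measures \cite{Kak} and its quantum version by Bures
\cite{Bur}.

The proof of \cite{BCDN} uses Ahlswede's elimination technique: the index of a
randomly chosen code is sent in a prefix. That index has about $3\log n$ bits,
whereas $\Delta_n$ may grow as slowly as we like. We therefore send the index
in two steps. A first group of uses, which may all be symmetrizable, narrows it
down to a list of bounded size. A second group settles pairwise comparisons
within the list, and the error of a comparison decays exponentially in the total
defect of this group. Pruning a list with a little side information is an idea
of Guruswami \cite{Gur} and Langberg \cite{Lan}, and pairwise exclusion of
candidates is the principle of the decoder in \cite{CN}. Our comparison test is
obtained by a minimax argument from the variational formula for the fidelity.

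\medskip
Section \ref{sec:def} contains the definitions. In Section \ref{sec:main} we
state and prove the dichotomy and its finite-length form. Section \ref{sec:app}
gives consequences, examples and the result on super-activation. Section
\ref{sec:concl} lists what remains open.

\section{Communication Scenarios and Resources}\label{sec:def}

\subsection{Basic Definitions and Communication Scenarios}

We fix a finite input alphabet $\A$ with $|\A|\ge2$, a finite state set $\theta$,
and Hilbert spaces $H$, $H'$ of dimension at most $d$, where $d\ge2$ is an
integer. We write $P(\cdot)$ for the set of distributions on a finite set and
$\mathcal S(\cdot)$ for the set of density operators. The logarithm $\log$ has
base $2$. The symbols $S$, $I$, $\chi$ and $h_2$ denote von Neumann entropy,
mutual information, the Holevo quantity and binary entropy. The fidelity is
$F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$.

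\begin{definition}
An \emph{arbitrarily varying classical-quantum wiretap channel} is a family
$N=\{(W_t,V_t):t\in\theta\}$ of maps $W_t:\A\to\mathcal S(H)$ and
$V_t:\A\to\mathcal S(H')$. The legal receiver obtains the output $\fB$ of $W_t$,
and the eavesdropper obtains the output $\fE$ of $V_t$. The set $\mathcal N$ of
all such channels is compact in the metric
\[
\max_{t,a}\ \max\Bigl\{\tfrac12\|W_t(a)-W'_t(a)\|_1,\
\tfrac12\|V_t(a)-V'_t(a)\|_1\Bigr\}.
\]
\end{definition}

We extend channels linearly to input distributions. For $q\in P(\theta)$ we put
$W_q=\sum_tq(t)W_t$.

\begin{definition}
A \emph{time-varying} channel is a sequence $\bN=(N_1,N_2,\ldots)$ in
$\mathcal N$, known to all parties. If $N_i=\{(W_{i,t},V_{i,t}):t\in\theta\}$,
then the input $a^n$ and the state sequence $t^n$ produce the outputs
\[
W_{t^n}(a^n)=\bigotimes_{i=1}^nW_{i,t_i}(a_i),\qquad
V_{t^n}(a^n)=\bigotimes_{i=1}^nV_{i,t_i}(a_i).
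\]
We use the same notation for finite lists $(N_1,\ldots,N_n)$. A constant
sequence is called \emph{stationary}.
\end{definition}

\begin{definition}
The \emph{defect} of $N\in\mathcal N$ is
\begin{equation}\label{eq:h}
h(N)=\min_{\tau}\frac1{|\A|^2}\sum_{a,a'\in\A}
\Bigl[1-F\bigl(W_{\tau_{a'}}(a),W_{\tau_a}(a')\bigr)\Bigr],
\end{equation}
where $\tau=(\tau_a)_{a\in\A}$ ranges over $P(\theta)^{\A}$. For a time-varying
channel we put $\Delta_n=\sum_{i=1}^nh(N_i)$.
\end{definition}

Thus $h(N)=0$ if and only if some $\tau$ satisfies
$W_{\tau_{a'}}(a)=W_{\tau_a}(a')$ for all $a,a'$. This is the definition of
symmetrizability. Since the fidelity is jointly concave, \eqref{eq:h} is a convex
minimization problem.

\begin{definition}
An \emph{ensemble} for $(N_1,\ldots,N_n)$ is a triple $(Z,U,X^n)$ of finitely
valued random variables with $X^n\in\A^n$. We put
\begin{equation}\label{eq:Phi}
\Phi(N_1,\ldots,N_n)=\sup_{(Z,U,X^n)}\Bigl[\min_{q\in P(\theta^n)}I(U;\fB^n|Z)_q
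-\max_{t^n\in\theta^n}I(U;\fE^n|Z)_{t^n}\Bigr].
\end{equation}
Here $X^n$ is the channel input. In the first term, the state sequence has law
$q$ and is independent of the ensemble. We abbreviate \eqref{eq:Phi} to $\Phi_n$.
\end{definition}

Besides Sion's minimax theorem and the inequalities of Hoeffding, Azuma and
Bernstein, we use the following known facts.
\begin{enumerate}
\item[(F1)] The fidelity is multiplicative under tensor products. It satisfies
$\frac12\|\rho-\sigma\|_1\le\sqrt{1-F(\rho,\sigma)^2}$ and Alberti's formula
$F(\rho,\sigma)=\inf_{G>0}\frac12(\tr\rho G+\tr\sigma G^{-1})$
\cite[Section 3.2]{Wat}.
\item[(F2)] If two bipartite states satisfy
$\frac12\|\rho-\sigma\|_1\le\eta\le1$ and the first system has dimension at most
$D$, then their entropies conditioned on the second system differ by at most
$\omega(\eta,D):=2\eta\log D+(1+\eta)h_2(\frac\eta{1+\eta})$ \cite{Win}.
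\item[(F3)] If $0\le\Pi\le\id$ and $T\ge0$, then
$\id-(\Pi+T)^{-1/2}\Pi(\Pi+T)^{-1/2}\le2(\id-\Pi)+4T$ \cite{HN}.
\item[(F4)] The pinching $\mathcal P$ by $v$ orthogonal projectors summing to
$\id$ satisfies $\rho\le v\mathcal P(\rho)$. For a projector $Q$ we have
$\|\rho-Q\rho Q\|_1\le2\sqrt{\tr\rho(\id-Q)}$ \cite{Hay}.
\end{enumerate}

\subsection{Code Concepts and Resources}

\begin{definition}
A \emph{deterministic} $(n,J)$ code $\mathcal C$ consists of a stochastic encoder
$E(\cdot|j)\in P(\A^n)$, $j=1,\ldots,J$, and a POVM $\{D_j\}_{j=1}^J$ on
$H^{\otimes n}$. For a message $j$ and a message distribution $p$, put
\begin{align*}
e(\mathcal C,j,t^n)&=1-\tr\bigl[W_{t^n}(E(\cdot|j))D_j\bigr],\\
\chi(\mathcal C,p,t^n)&=\chi\bigl(p;\{V_{t^n}(E(\cdot|j))\}_j\bigr).
\end{align*}
A \emph{randomness-assisted} code is a random deterministic code for which these
quantities are measurable. It is a \emph{$K$-code} if it is drawn uniformly from
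a list of $K$ deterministic codes, repetitions allowed. A $1$-code is a
deterministic code.
\end{definition}

\begin{definition}
The \emph{average error} and the \emph{leakage} of a randomness-assisted code are
\[
\max_{t^n}\frac1J\sum_j\E\,e(\mathcal C,j,t^n)\qquad\text{and}\qquad
\max_{t^n}\E\,\chi(\mathcal C,p_{\mathrm{uni}},t^n),
\]
where $p_{\mathrm{uni}}$ is uniform. Its \emph{maximal error} is
$\max_{t^n,j}\E\,e(\mathcal C,j,t^n)$, and its \emph{semantic leakage} is
$\max_{t^n,p}\E\,\chi(\mathcal C,p,t^n)$.
\end{definition}

As in \cite{BCDN}, the eavesdropper knows which code was drawn and the jammer
does not.

\begin{definition}
A rate $R\ge0$ is \emph{achievable} in a class of codes if, for all
$\epsilon,\delta,\zeta>0$ and all sufficiently large $n$, the class contains an
$(n,J)$ code with $\frac1n\log J>R-\delta$, average error below $\epsilon$ and
leakage below $\zeta$. The supremum of the achievable rates is denoted by
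$C_s(\bN)$ for deterministic codes and by $C_s(\bN;r)$ for randomness-assisted
codes. It is denoted by $C_s(\bN;(K_n))$ if $K_n$-codes are used at length $n$.
For a stationary sequence we write $N$ in place of $\bN$.
\end{definition}

\section{Ahlswede Dichotomy for Time-Varying Channels}\label{sec:main}

\begin{theorem}[Ahlswede dichotomy]\label{thm:dich}
Let $\bN$ be any sequence in $\mathcal N$.
\begin{enumerate}
\item
\begin{enumerate}
\item If $\sum_ih(N_i)=\infty$, then $C_s(\bN)=C_s(\bN;r)$.
\item If $\sum_ih(N_i)<\infty$, then $C_s(\bN)=0$.
\end{enumerate}
\item For every sequence $(K_n)$ of positive integers,
\[
C_s(\bN;(K_n))=\begin{cases}C_s(\bN;r)&\text{if }\Delta_n+\ln K_n\to\infty,\\
0&\text{otherwise.}\end{cases}
\]
\item $C_s(\bN;r)=\liminf_{n\to\infty}\Phi_n/n$.
\end{enumerate}
The same values result if achievability is defined with the maximal error and
the semantic leakage.
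\end{theorem}

For a stationary channel $\Delta_n=nh(N)$, so parts 1 and 2 contain
\cite[Theorem 3.1]{BCDN}. Part 3 extends the multi-letter description of
\cite{BCDN2} to time-varying channels. We deduce the theorem from the following
statement about a single block length.

\begin{theorem}[Finite-length dichotomy]\label{thm:finite}
\leavevmode
\begin{enumerate}
\item For every $\delta>0$ there are $c,C,n_0>0$, depending only on $\delta$,
$|\A|$, $|\theta|$ and $d$, with the following property. For all $n\ge n_0$,
all $N_1,\ldots,N_n\in\mathcal N$ and all $K\ge1$, there is an $(n,J)$ $K$-code
with $\log J\ge\Phi_n-\delta n$, semantic leakage at most $e^{-cn}$, and maximal
error at most
\begin{equation}\label{eq:upper}
\frac CK\exp\Bigl(-\frac{\delta\,\Delta_n}{32|\A|^2\log d}\Bigr)+e^{-cn}.
\end{equation}
\item For all $n$ and all $N_1,\ldots,N_n\in\mathcal N$, every $(n,J)$ $K$-code,
secure or not, has average error at least
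\begin{equation}\label{eq:lower}
\frac1{4K}\Bigl(|\A|^{-|\A|^2\Delta_n}-\frac1J\Bigr).
\end{equation}
\end{enumerate}
\end{theorem}

In the proofs, constants may change from line to line. Neither they nor the
meaning of ``sufficiently large'' ever depend on the particular channels or
on $K$.

\subsection{Proof of Theorem \ref{thm:finite}.2}

We use the symmetrizing attack of \cite{Eri,CN} with an imperfect symmetrizer.
The jammer can aim at one of the $K$ codes, so it suffices to treat $K=1$.

Let $\tau^i$ attain $h(N_i)$. Let $F_i(a,a')$ be the corresponding fidelities in
\eqref{eq:h}, and put $\eta_i=\min\{1,|\A|^2h(N_i)\}$. We have $F_i(a,a)=1$. For
$a\ne a'$ the term $1-F_i(a,a')$ occurs twice in \eqref{eq:h}. Hence
$1-F_i(a,a')^2\le2(1-F_i(a,a'))\le|\A|^2h(N_i)$, and so
$F_i(a,a')^2\ge1-\eta_i$.

Let $(M,X)$ and $(M',X')$ be independent copies of the pair formed by a uniform
message and its code word. The sender transmits $X$. The jammer draws the $i$-th
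state from $\tau^i_{X'_i}$, independently for each $i$. Given $X$ and $X'$, the
receiver's state is
\[
\rho_{X,X'}=\bigotimes_iW_{i,\tau^i_{X'_i}}(X_i).
\]
If $M\ne M'$, then $\id-D_{M'}\ge D_M$. By symmetry and (F1), the error
probability of this experiment is
\begin{align*}
&\tfrac12\E\bigl[\tr\rho_{X,X'}(\id-D_M)+\tr\rho_{X',X}(\id-D_{M'})\bigr]\\
&\qquad\ge\tfrac12\E\Bigl[1_{\{M\ne M'\}}
\bigl(1-\tfrac12\|\rho_{X,X'}-\rho_{X',X}\|_1\bigr)\Bigr]\\
&\qquad\ge\tfrac14\Bigl(\E\prod_iF_i(X_i,X'_i)^2-\frac1J\Bigr).
\end{align*}
In the last step we used $1-\sqrt{1-x}\ge x/2$.

Let $\mathcal I$ be an independent random set that contains each $i$
independently with probability $\eta_i$. For fixed words $x,x'$,
\[
\prod_iF_i(x_i,x'_i)^2\ge\prod_{i:x_i\ne x'_i}(1-\eta_i)
=\Pr\{x\text{ and }x'\text{ agree on }\mathcal I\}.
\]
Two independent words with the same law agree on a fixed set $I$ with
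probability at least $|\A|^{-|I|}$. Jensen's inequality now gives
\[
\E\prod_iF_i(X_i,X'_i)^2\ge\E|\A|^{-|\mathcal I|}
\ge|\A|^{-\sum_i\eta_i}\ge|\A|^{-|\A|^2\Delta_n}.
\]
Some fixed state sequence causes at least the error of this random attack. This
proves \eqref{eq:lower}.\qed

\subsection{Reduction to Blocks of Bounded Length}

A code for a time-varying channel cannot simply be repeated. The next two lemmas
provide a substitute for repetition.

\begin{lemma}\label{lem:Phi}
The function $\Phi$ has the following properties.
\begin{enumerate}
\item It does not depend on the order of the list, and
$0\le\Phi_n\le n\log d$.
\item It is superadditive under concatenation of lists.
\item Deleting one entry lowers it by at most $2\log d$. Moving one entry by a
distance at most $\eta$ changes it by at most $4\omega(\eta,d)$.
\item Every randomness-assisted $(n,J)$ code with average error $\epsilon$ and
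leakage $\zeta$ satisfies $(1-\epsilon)\log J\le\Phi_n+1+\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 is immediate. For part 2, take independent ensembles for the two lists.
For each state sequence the eavesdropper's informations add. For each joint law
of the states, the chain rule, data processing and independence give
\[
I(U_1U_2;\fB_1\fB_2|Z_1Z_2)\ge I(U_1;\fB_1|Z_1)+I(U_2;\fB_2|Z_2),
\]
where $\fB_1$ and $\fB_2$ are the outputs of the two lists.

For part 3 we argue as in \cite{LS}. Write
\[
I(U;\fB^n|Z)=I(U;\fB_{\ne i}|Z)+S(\fB_i|\fB_{\ne i}Z)-S(\fB_i|\fB_{\ne i}ZU).
\]
The first term does not involve $N_i$. The difference of the other two is at most
$2\log d$, and each of them changes by at most $\omega(\eta,d)$ when $N_i$ is
moved, by (F2). The same decomposition holds for the eavesdropper, whose
information cannot increase when an entry is deleted.

For part 4, note that only finitely many expectations define $\epsilon$ and
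$\zeta$. By Carath\'eodory's theorem we may assume that the random code takes
finitely many values. Let $Z$ be its index, $U$ a uniform message and $X^n$ the
code word. For every $q$, Fano's inequality and the Holevo bound give
$I(U;\fB^n|Z)_q\ge(1-\epsilon)\log J-1$. For every $t^n$ we have
$I(U;\fE^n|Z)_{t^n}\le\zeta$.
\end{proof}

\begin{lemma}\label{lem:blocks}
For all $\alpha>0$ and $k_0$ there are $k\ge k_0$ and $n_0$ such that every list
of length $n\ge n_0$ contains $m=\lfloor n/k\rfloor$ disjoint nonempty sublists
$\bN_1,\ldots,\bN_m$, each of length at most $k$, with
\[
\sum_{b=1}^m\Phi(\bN_b)\ge\Phi_n-\alpha n.
\]
\end{lemma}

\begin{proof}
Choose $\eta>0$ with $8\omega(\eta,d)\le\alpha/4$, and an $\eta$-net of
$\mathcal N$ with $M$ points. Replace each entry by a nearest point of the net.
By Lemma \ref{lem:Phi}.3 this changes each side of the inequality by at most
$4n\omega(\eta,d)$. It therefore suffices to prove the inequality with
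$3\alpha/4$ for lists from the net. On such lists $\Phi$ is a function of the
vector $\nu\in\mathbb N_0^M$ of multiplicities. We write $|\nu|=\sum_l\nu_l$.

Choose an integer $r>M$ with $(1+2M\log d)/r\le\alpha/2$. For each
$v\in\mathbb N_0^M$, Fekete's lemma shows that $\Phi(sv)/s$ converges as
$s\to\infty$ to its supremum $\varphi(v)$. Choose $s\ge k_0$ such that
$\Phi(sv)\ge s(\varphi(v)-1)$ for all of the finitely many $v$ with $|v|\le r$.
Put $k=rs$.

Given $\nu$ with $|\nu|=n\ge k$, let $v=\lfloor r\nu/n\rfloor$, rounded in each
coordinate. Then $r-M\le|v|\le r$ and $msv\le\nu$. So the list contains $m$
disjoint sublists with multiplicities $sv$. They omit at most $k+nM/r$ entries.
Hence
\begin{align*}
\Phi(\nu)&\le\Phi(msv)+2(k+nM/r)\log d\\
&\le m\Phi(sv)+ms+2(k+nM/r)\log d.
\end{align*}
Since $ms\le n/r$, the last two terms total at most $\alpha n/2+2k\log d$. This
is at most $3\alpha n/4$ for large $n$.
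\end{proof}

\subsection{A Randomness-Assisted Code with Uniform Exponents}

The decoder will add one score per block. The score is the log-likelihood ratio
of a least favourable channel, as in classical linear decoding \cite{DS}. We
adapt it to quantum outputs by pinching \cite{Hay}.

For a block of length at most $k$, let $\mathcal D$ be the channel that replaces
the receiver's state by the maximally mixed state with probability $1/k$. Given
an ensemble with law $p$, let $W_t(z,u)$ be the output of the block conditioned
on $(Z,U)=(z,u)$. Here $t$ denotes a state sequence for the block. Put
\[
\lambda_k=4\log d+4+\log\bigl(2\log(kd^k)+2\bigr),
\]
and note that $\lambda_k/k\to0$.

\begin{lemma}\label{lem:score}
Fix an ensemble for a block of length at most $k$, and let
$\beta=\min_qI(U;\fB|Z)_q$. There are Hermitian operators $\Lambda_{z,u}$ of norm
at most $\log(kd^k)$ such that, for all $z$ and all $t$,
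\[
\sum_up(u|z)\,2^{\Lambda_{z,u}}\le\id,\qquad
\E\tr\bigl[\mathcal D(W_t(Z,U))\Lambda_{Z,U}\bigr]\ge\beta-\lambda_k.
\]
\end{lemma}

\begin{proof}
Put $\rho^q_{z,u}=\mathcal D(W_q(z,u))$ and
$\sigma^q_z=\sum_up(u|z)\rho^q_{z,u}$. Their eigenvalues lie in $[1/(kd^k),1]$.
Let $f(q)=\E\tr\rho^q_{Z,U}(\log\rho^q_{Z,U}-\log\sigma^q_Z)$ be the conditional
mutual information of these states. By (F2), $f(q)\ge\beta-4\log d-4$.

Let $\rho^*,\sigma^*$ belong to a minimizer of $f$. The derivative of $f$ at the
minimizer, in the direction of the point mass at $t$, is nonnegative. It equals
$\E\tr(\rho^t_{Z,U}-\rho^*_{Z,U})(\log\rho^*_{Z,U}-\log\sigma^*_Z)$. Therefore
\begin{equation}\label{eq:first}
\E\tr\rho^t_{Z,U}(\log\rho^*_{Z,U}-\log\sigma^*_Z)\ge\beta-4\log d-4.
\end{equation}

Obtain $\hat\sigma_z$ from $\sigma^*_z$ by rounding each eigenvalue up to a power
of two. Then $\sigma_z^*\le\hat\sigma_z\le2\sigma^*_z$, and $\hat\sigma_z$ has at
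most $v=\log(kd^k)+1$ distinct eigenvalues. Let $\mathcal P_z$ be the pinching by
its spectral projectors, and define
\[
\Lambda_{z,u}=\log\mathcal P_z(\rho^*_{z,u})-\log\hat\sigma_z.
\]
The two logarithms commute and have spectrum in $[-\log(kd^k),0]$. This gives the
norm bound and
$\sum_up(u|z)2^{\Lambda_{z,u}}=\sigma_z^*\hat\sigma_z^{-1}\le\id$. By (F4) and the
operator monotonicity of the logarithm,
\[
\Lambda_{z,u}\ge\log\rho^*_{z,u}-\log\sigma^*_z-\log(2v)\,\id.
\]
Together with \eqref{eq:first}, this proves the lemma.
\end{proof}

\begin{proposition}\label{prop:random}
For every $\delta>0$ there are $c,n_0>0$ with the following property. Every list
of length $n\ge n_0$ admits a finitely valued random $(n,J)$ code
$\mathcal C^\gamma$, with encoders $E^\gamma$, and states $\sigma_{\gamma,t^n}$,
such that $\Phi_n-\delta n\le\log J\le n\log d$ and, for all $j$ and $t^n$,
\[
\E\,e(\mathcal C^\gamma,j,t^n)\le e^{-cn},\qquad
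\E\,\tfrac12\bigl\|V_{t^n}(E^\gamma(\cdot|j))-\sigma_{\gamma,t^n}\bigr\|_1\le e^{-cn}.
\]
\end{proposition}

\begin{proof}
If $\Phi_n\le\delta n$, take $J=1$. Otherwise put $\alpha=\delta/8$. Apply Lemma
\ref{lem:blocks} with $k_0$ so large that $(\lambda_k+1)/k\le\alpha$ for all
$k\ge k_0$. Positions outside the blocks carry a fixed letter. They contribute a
fixed tensor factor to the outputs, which we omit.

For each block $b$, choose an ensemble $(Z_b,U_b,X_b)$ for which the two terms in
\eqref{eq:Phi}, called $\beta_b$ and $\xi_b$, satisfy
$\beta_b-\xi_b\ge\Phi(\bN_b)-1$. Put
\[
B=\sum_b(\beta_b-\lambda_k),\quad \Xi=\sum_b\xi_b,\quad
J=\lceil2^{\Phi_n-\delta n}\rceil,\quad L=\lceil2^{\Xi+3\alpha n}\rceil.
\]
Then $B-\Xi\ge\Phi_n-2\alpha n$, and so $\log(JL)\le B-3\alpha n+2$.

We use the usual wiretap construction \cite{CWY,Dev}. Draw $z=(z_b)_b$ with
independent entries from the ensembles. Given $z$, draw independent words
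$u(j,\ell)$, $j\le J$, $\ell\le L$, with law $\prod_bp_b(u_b|z_b)$. These data
form $\gamma$. To send $j$, the sender picks $\ell$ uniformly. The input of block
$b$ is then drawn from $p_b(\cdot|z_b,u_b(j,\ell))$, independently for each
block. Fix $j$ and $t^n$.

\emph{Reliability.} The receiver applies $\mathcal D$ to each block. Let
$\Pi_{j\ell}$ be the spectral projector for $[B-\alpha n,\infty)$ of
$\sum_b\Lambda^b_{z_b,u_b(j,\ell)}$, where the $b$-th term is the operator from
Lemma \ref{lem:score} acting on block $b$. The receiver decodes $(j,\ell)$ by the
square-root measurement of these projectors, completed arbitrarily to a POVM.

Averaged over $\gamma$, the score of the transmitted word is a sum of at most $n$
independent variables. Each is bounded by $\log(kd^k)$ in modulus, and the total
mean is at least $B$. By Hoeffding's inequality, the score falls below
$B-\alpha n$ with probability at most $e^{-cn}$. Every other word is independent
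of the transmitted one given $z$, and Lemma \ref{lem:score} gives
\[
\E[\Pi_{j'\ell'}\mid z]\le2^{-B+\alpha n}\bigotimes_b
\sum_up_b(u|z_b)2^{\Lambda^b_{z_b,u}}\le2^{-B+\alpha n}\,\id.
\]
By (F3), the expected error is at most $2e^{-cn}+16\cdot2^{-2\alpha n}$.

\emph{Secrecy.} This is the standard covering argument \cite{AW}; we check that
its exponent is uniform. Let $\rho_{z,u}$ be the eavesdropper's state for the word
$u$, and put $\sigma_z=\E[\rho_{z,u}\mid z]$. Both are products over the blocks.
Put $\Sigma_1=\sum_bS(\fE_b|Z_b)$ and $\Sigma_2=\sum_bS(\fE_b|Z_bU_b)$, so that
$\Sigma_1-\Sigma_2\le\Xi$. Let $Q_z$ project onto the eigenvalues of $\sigma_z$
that are at least $2^{-\Sigma_1-\alpha n}$. Let $Q_{z,u}$ project onto the
eigenvalues of $\rho_{z,u}$ that are at most $2^{-\Sigma_2+\alpha n}$.

Suppose an eigenvalue $\lambda$ of a state of one block is drawn with probability
$\lambda$. Then $\E\lambda^{-1/2}\le d^{k/2}$. So the nonnegative variable
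$-\log\lambda$ has an exponential moment bounded in terms of $k$ and $d$ only.
Bernstein's inequality, applied to the sums over the blocks, gives
\[
\E\tr\sigma_z(\id-Q_z)\le e^{-cn},\qquad
\E\tr\rho_{z,u}(\id-Q_{z,u})\le e^{-cn}.
\]
By (F4), the operators $\rho'_{z,u}=Q_zQ_{z,u}\rho_{z,u}Q_{z,u}Q_z$ satisfy
$\E\|\rho_{z,u}-\rho'_{z,u}\|_1\le4e^{-cn/2}$. They are supported on the range of
$Q_z$, which has dimension at most $2^{\Sigma_1+\alpha n}$, and
$\tr(\rho'_{z,u})^2\le2^{-\Sigma_2+\alpha n}$. Conditional independence and the
Cauchy--Schwarz inequality therefore give
\[
\E\Bigl\|\frac1L\sum_\ell\rho'_{z,u(j,\ell)}-\E[\rho'_{z,u}\mid z]\Bigr\|_1
\le\Bigl(\frac{2^{\Sigma_1-\Sigma_2+2\alpha n}}L\Bigr)^{1/2}\le2^{-\alpha n/2}.
\]
The triangle inequality finishes the proof, with $\sigma_{\gamma,t^n}=\sigma_z$.
\end{proof}

\subsection{Transmitting the Index of a Code}

We first turn the defect into a test between two candidate letters. The test has
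to work for all jammer states at once.

\begin{lemma}\label{lem:test}
For every $N\in\mathcal N$ there are a measurement on $H$, with finitely many
outcomes $y$, and numbers $g(a,a',y)>0$ with $g(a,a',y)g(a',a,y)=1$, such that
\[
\phi(a'):=\max_{t\in\theta}\frac1{|\A|}\sum_a\E_{t,a}\,g(a,a',Y)
\quad\text{satisfies}\quad
\frac1{|\A|}\sum_{a'}\phi(a')\le1-\frac{h(N)}{|\A|^2}.
\]
Here $\E_{t,a}$ refers to the outcome $Y$ obtained from the state $W_t(a)$.
\end{lemma}

\begin{proof}
Write $h=h(N)$. If $h=0$, take $g=1$. Otherwise consider families of operators
$G(a,a')>0$ with $G(a',a)=G(a,a')^{-1}$, so that $G(a,a)=\id$. Put
\[
\Psi(\tau,G)=\frac1{|\A|^2}\sum_{a,a'}\tr\bigl[W_{\tau_{a'}}(a)G(a,a')\bigr].
\]
Applying Alberti's formula to each unordered pair of letters gives
$\max_\tau\inf_G\Psi=1-h$.

Order $\A$ and regard the $G(a,a')$ with $a<a'$ as free variables. The function
$\Psi$ is continuous and convex in them, since inversion is operator convex. It
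is affine in $\tau$, which ranges over a compact convex set. By Sion's theorem
some $G$ satisfies $\max_\tau\Psi(\tau,G)\le1-h/2$. That is,
\begin{equation}\label{eq:G}
\frac1{|\A|}\sum_{a'}\max_t\frac1{|\A|}\sum_a\tr\bigl[W_t(a)G(a,a')\bigr]\le1-\frac h2.
\end{equation}

The measurement picks one of the $M=\binom{|\A|}2$ unordered pairs $\{b,b'\}$
uniformly. It then measures in an eigenbasis of $G(b,b')$, which is also an
eigenbasis of $G(b',b)$. The outcome $y$ consists of the pair and the observed
basis vector. If $\{a,a'\}$ is the chosen pair, let $g(a,a',y)$ be the eigenvalue
of $G(a,a')$ at that vector. Otherwise let $g(a,a',y)=1$. Then
\[
\E_{t,a}\,g(a,a',Y)=1-\frac1M+\frac1M\tr\bigl[W_t(a)G(a,a')\bigr].
\]
The claim follows from \eqref{eq:G} and $2M\le|\A|^2$.
\end{proof}

For the list we need uses whose output depends on the input, whatever the jammer
does. They may be symmetrizable. With $\overline W_q=|\A|^{-1}\sum_aW_q(a)$, put
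\[
\mu(N)=\min_{q\in P(\theta)}\frac1{|\A|}\sum_a\|W_q(a)-\overline W_q\|_1.
\]

\begin{proposition}\label{prop:index}
For every $\mu_0>0$ there are $c,C,m_0>0$ with the following property. Let $I$
and $I'$ be disjoint sets of $m\ge m_0$ positions each, with $\mu(N_i)\ge\mu_0$
for all $i\in I$. Put $\Delta'=\sum_{i\in I'}h(N_i)$. Suppose that sender and
receiver share a uniform variable $\kappa$ with $K\ge1$ values. Then there are an
integer $\Omega\ge e^{cm}$ and a scheme on $I\cup I'$ such that:
\begin{enumerate}
\item the sender draws an index $w\in\{1,\ldots,\Omega\}$ from a law depending on
$\kappa$ and transmits a word determined by $w$;
\item every index has probability at most $4/\Omega$;
\item for every state sequence, the receiver fails to recover $w$ with
probability at most $CK^{-1}e^{-\Delta'/|\A|^2}+e^{-cm}$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: a list of bounded size.} Let $i\in I$. By trace-norm duality and
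the minimax theorem, there are Hermitian contractions $B_{i,a}$ with
\[
\frac1{|\A|}\sum_a\tr\bigl[(W_{i,t}(a)-\overline W_{i,t})B_{i,a}\bigr]\ge\mu_0
\qquad\text{for all }t.
\]
At position $i$ the receiver picks $b\in\A$ uniformly and measures
$\{\frac12(\id\pm B_{i,b})\}$. It records $Y_i=\pm e_b$, where $(e_b)$ is the
standard basis of $\mathbb R^{\A}$. Put $v(a)=e_a-|\A|^{-1}\sum_be_b$ and
$\nu=\mu_0/(2|\A|)$. For a uniform input letter $X$ and any state $t$, the score
$\langle v(X),Y_i\rangle$ lies in $[-1,1]$ and has mean
\[
\frac1{|\A|^2}\sum_b\tr\bigl[(W_{i,t}(b)-\overline W_{i,t})B_{i,b}\bigr]\ge2\nu.
\]

Put $\Omega=\lfloor e^{\nu^4m/32}\rfloor$ and draw independent uniform words
$x(1),\ldots,x(\Omega)\in\A^I$. Write $v_w=(v(x_i(w)))_{i\in I}$ and
$Y=(Y_i)_{i\in I}$. The receiver's list is
\[
\mathcal L=\{w:\langle v_w,Y\rangle\ge\nu m\}.
\]
For $w\ne w'$, Hoeffding's inequality gives
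$\Pr\{\langle v_w,v_{w'}\rangle>\nu^2m/2\}\le e^{-\nu^4m/8}$. So with probability
tending to one,
\begin{equation}\label{eq:orth}
\langle v_w,v_{w'}\rangle\le\nu^2m/2\qquad\text{for all }w\ne w'.
\end{equation}

For a fixed state sequence, let $\epsilon_w$ be the probability that
$w\notin\mathcal L$ when $x(w)$ is sent. The $\epsilon_w$ are independent, lie in
$[0,1]$ and have mean at most $e^{-\nu^2m/2}$. Hence
\begin{equation}\label{eq:miss}
\frac1\Omega\sum_w\epsilon_w\le e^{-\nu^2m/2}+\Omega^{-1/4}
\end{equation}
except with probability $e^{-2\sqrt\Omega}$. There are only $|\theta|^m$ state
sequences. For large $m$ we can therefore fix words that satisfy
\eqref{eq:orth}, and satisfy \eqref{eq:miss} for all state sequences.

Now we use Johnson's argument. Since $\|Y\|^2=m$ and $\|v_w\|^2\le m$,
\[
(|\mathcal L|\nu m)^2\le m\Bigl\|\sum_{w\in\mathcal L}v_w\Bigr\|^2
\le m\bigl(|\mathcal L|m+|\mathcal L|^2\nu^2m/2\bigr).
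\]
Thus $|\mathcal L|\le D:=2/\nu^2$ for every outcome.

\emph{Step 2: comparing two candidates.} At each $i\in I'$ the receiver performs
the measurement of Lemma \ref{lem:test} for $N_i$. Let $Y_i$ be its outcome, and
let $g_i,\phi_i$ be the associated functions. Put
$\varepsilon=e^{-\Delta'/|\A|^2}$. For a uniform word $\tilde x\in\A^{I'}$ the
lemma gives $\E\prod_i\phi_i(\tilde x_i)\le\varepsilon$. By Markov's inequality,
the set
\[
\mathcal X=\Bigl\{\tilde x\in\A^{I'}:\prod_i\phi_i(\tilde x_i)\le2\varepsilon\Bigr\}
\]
contains at least half of all words.

Say that $\tilde x'$ \emph{challenges} $\tilde x$ if
$\prod_ig_i(\tilde x_i,\tilde x'_i,Y_i)\ge1$. Exchanging the two words inverts
this product, so at least one of them challenges the other. Fix
$\tilde x'\in\mathcal X$ and any state sequence, and send a uniform word
$\tilde x\in\mathcal X$. Its law is at most twice the uniform law on $\A^{I'}$.
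Markov's inequality therefore gives
\begin{equation}\label{eq:chall}
\Pr\{\tilde x'\text{ challenges }\tilde x\}
\le2\prod_i\phi_i(\tilde x'_i)\le4\varepsilon.
\end{equation}

\emph{Step 3: the scheme.} Put $K'=\min\{K,\lfloor\sqrt\Omega\rfloor\}$. Give each
index $w$ an independent uniform label
$(\tilde x(w),r(w))\in\mathcal X\times\mathbb Z_{K'}$. The sender draws $w$
uniformly among the indices with $r(w)=\kappa\bmod K'$. It transmits $x(w)$ on $I$
and $\tilde x(w)$ on $I'$. The receiver keeps those $w'\in\mathcal L$ for which
$r(w')=\kappa\bmod K'$. It outputs a kept index whose word $\tilde x(\cdot)$ is
not challenged by the word of any other kept index. There is at most one such
index. If there is none, it outputs $1$.

Fix a state sequence on $I\cup I'$, and suppose that $w$ is sent. Let $p(w,w')$ be
the probability that $w'\in\mathcal L$. It does not depend on the labels, and
$\sum_{w'}p(w,w')\le D$. Let $b(w,w')$ be $1_{\{r(w)=r(w')\}}$ times the
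probability that $\tilde x(w')$ challenges $\tilde x(w)$. Given $w$, the outcomes
on $I$ and on $I'$ are independent. So the error probability given $w$ is at most
$\epsilon_w+T_w^-+T_w^+$, where
\[
T_w^-=\sum_{w'<w}p(w,w')b(w,w'),\qquad T_w^+=\sum_{w'>w}p(w,w')b(w,w').
\]
A splitting of this kind is also used in \cite{CN}.

Reveal the labels in increasing order of $w$. The variable $T_w^-\in[0,D]$ is
determined by the labels up to $w$. By \eqref{eq:chall}, its mean given the
earlier labels is at most $4D\varepsilon/K'$. Azuma's inequality yields
\begin{equation}\label{eq:azuma}
\frac1\Omega\sum_wT_w^-\le\frac{4D\varepsilon}{K'}+D\Omega^{-1/4}
\end{equation}
except with probability $e^{-\sqrt\Omega/2}$. Revealing the labels in decreasing
order gives the same bound for $T_w^+$. By the Chernoff bound, every residue
occurs at least $\Omega/(2K')$ times among the $r(w)$, except with probability
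$\sqrt\Omega\,e^{-\sqrt\Omega/8}$. A union bound over the $|\theta|^{2m}$ state
sequences shows that, for large $m$, some choice of labels has all these
properties. Fix such a choice.

Each value of $\kappa\bmod K'$ has probability at most $2/K'$. Hence each index
has probability at most $4/\Omega$. By \eqref{eq:miss} and \eqref{eq:azuma}, the
error probability is at most
\[
4\Bigl(e^{-\nu^2m/2}+(2D+1)\Omega^{-1/4}+\frac{8D\varepsilon}{K'}\Bigr).
\]
Since $1/K'\le1/K+2/\sqrt\Omega$, this has the required form.
\end{proof}

\subsection{Proof of Theorem \ref{thm:finite}.1}

If $\Phi_n\le\delta n$, the code with one message suffices. So assume
$\Phi_n>\delta n$. In particular $\delta<\log d$.

We first show that many positions can serve in Step 1 above. Let $q_i$ attain
$\mu(N_i)$ and take $q=\prod_iq_i$ in \eqref{eq:Phi}. For every ensemble,
\[
I(U;\fB^n|Z)_q\le I(X^n;\fB^n)_q\le\sum_iI(X_i;\fB_i)_{q_i}.
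\]
Each term of the sum is at most $\log d$. If $\mu(N_i)<\mu_0$, then all states
$W_{i,q_i}(a)$ lie within trace norm $|\A|\mu_0$ of one state. By continuity of the
entropy we can fix $\mu_0>0$, depending only on $\delta$, $|\A|$ and $d$, such
that the $i$-th term is then at most $\delta/2$. It follows that at least
$\delta n/(2\log d)$ positions satisfy $\mu(N_i)\ge\mu_0$.

Put $\alpha=\delta/(16\log d)$ and $m=\lfloor\alpha n\rfloor$. Let $I'$ consist of
$m$ positions with the largest defects. For large $n$,
\begin{equation}\label{eq:share}
\Delta'\ge\frac mn\Delta_n\ge\frac{\delta\,\Delta_n}{32\log d}.
\end{equation}
Since $\delta n/(2\log d)\ge2m$, we can choose a set $I$ of $m$ positions,
disjoint from $I'$, on which $\mu(N_i)\ge\mu_0$. Apply Proposition
\ref{prop:index} to $I$ and $I'$.

At least $n/2$ positions remain. By Lemma \ref{lem:Phi}.3, their value of $\Phi$
is at least $\Phi_n-4m\log d\ge\Phi_n-\delta n/4$. Apply Proposition
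\ref{prop:random} to them with $\delta/2$. This gives a random code with
$\log J\ge\Phi_n-\delta n$.

As in the elimination technique \cite{Ahl}, draw $\Omega$ independent copies
$\mathcal C^1,\ldots,\mathcal C^\Omega$ of this code. Let $t$ denote a state
sequence on the remaining positions. By Hoeffding's inequality, an empirical mean
of $\Omega$ independent variables in $[0,1]$ exceeds its expectation by
$\Omega^{-1/4}$ with probability at most $e^{-2\sqrt\Omega}$. There are at most
$d^n|\theta|^n$ pairs $(j,t)$, and $\Omega$ is exponential in $n$. So we can fix
the copies such that, for all $j$ and $t$,
\begin{equation}\label{eq:elim}
\frac1\Omega\sum_we(\mathcal C^w,j,t)\le e^{-cn},\qquad
\frac1\Omega\sum_w\tfrac12\bigl\|V_t(E^w(\cdot|j))-\sigma_{w,t}\bigr\|_1\le e^{-cn}.
\end{equation}

For each value of $\kappa$ we now define a deterministic code. The sender draws
$w$ as in Proposition \ref{prop:index}, independently of the message, and
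transmits it on $I\cup I'$. On the remaining positions it sends the message with
$\mathcal C^w$. The receiver first computes its estimate $\hat w$ and then applies
the decoder of $\mathcal C^{\hat w}$. These $K$ codes form the required $K$-code.

\subsubsection{Secrecy against the eavesdropper}

Fix a state sequence and any law of the message $M$. The message is independent
of $(\kappa,w)$, and the input on $I\cup I'$ is determined by $w$. Hence
\[
I(M;\fE^n|\kappa)\le I(M;\fE^n|\kappa w)=I(M;\fE|w),
\]
where $\fE$ is the eavesdropper's output on the remaining positions.

Compare the state of $(w,M,\fE)$ with the state in which $\fE$ is replaced by
$\sigma_{w,t}$. By \eqref{eq:elim} and $\Pr\{w\}\le4/\Omega$, their trace distance
is at most $4e^{-cn}$. In the second state $I(M;\fE|w)=0$, and both states have the
same marginal on $(w,M)$. Applying (F2) to $S(M|\fE w)$ gives
\[
I(M;\fE|w)\le\omega(4e^{-cn},d^n)\le e^{-c'n}
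\]
for some $c'>0$ and large $n$. This bounds the semantic leakage.

\subsubsection{Reliability at the legal receiver}

For each message $j$ and each state sequence, the error probability is at most
\[
\Pr\{\hat w\ne w\}+\sum_w\Pr\{w\}\,e(\mathcal C^w,j,t)
\le\frac CKe^{-\Delta'/|\A|^2}+e^{-cm}+4e^{-cn}.
\]
By \eqref{eq:share}, this gives \eqref{eq:upper} after decreasing $c$.\qed

\subsection{Proof of Theorem \ref{thm:dich}}

Put $R^*=\liminf_n\Phi_n/n$. Lemma \ref{lem:Phi}.4 gives $C_s(\bN;r)\le R^*$.

Suppose $\Delta_n+\ln K_n\to\infty$. Then \eqref{eq:upper}, with $K=K_n$, tends to
zero for every $\delta>0$. So $R^*$ is achievable with $K_n$-codes, even with
maximal error and semantic leakage. Since $K_n$-codes are randomness-assisted
codes, we obtain
\[
C_s(\bN;(K_n))=C_s(\bN;r)=R^*.
\]
The choice $K_n=n$ is always admissible here, which proves part 3.

If $\Delta_n+\ln K_n$ does not tend to infinity, then $\Delta_n$ and $K_n$ are
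both bounded along a subsequence. Along it, \eqref{eq:lower} stays above a
positive constant whenever $J\to\infty$. So no positive rate is achievable. This
proves part 2, and part 1 is the case $K_n=1$.\qed

\section{Applications and Further Notes}\label{sec:app}

\subsection{Further Notes on Resources}

For $R>0$, let $\epsilon_n(R,K)$ be the infimum of the average error over all
$(n,J)$ $K$-codes with $J\ge2^{nR}$ and leakage at most $1/n$. The first corollary
shows that defect and common randomness are interchangeable resources, up to
constant factors in the exponent.

\begin{corollary}\label{cor:order}
Let $0<R<C_s(\bN;r)$ and $\Delta_n+\ln K_n=o(n)$. There are $c,C>0$ such that, for
all large $n$,
\[
\frac{|\A|^{-|\A|^2\Delta_n}}{8K_n}\le\epsilon_n(R,K_n)\le\frac{Ce^{-c\Delta_n}}{K_n}.
\]
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:finite} with $\delta=(C_s(\bN;r)-R)/2$. By Theorem
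\ref{thm:dich}.3, $\Phi_n-\delta n\ge nR$ for large $n$. By hypothesis, the terms
$e^{-cn}$ in \eqref{eq:upper} and $1/J$ in \eqref{eq:lower} are negligible.
\end{proof}

For a stationary symmetrizable channel, the least error is thus of exact order
$1/K_n$ whenever $\ln K_n=o(n)$ and $0<R<C_s(N;r)$.

The deterministic secrecy capacity can jump at a symmetrizable channel
\cite{BCDN2,BCDN3}. The next corollary shows that the error exponent tends to
zero there, and at what speed.

\begin{corollary}\label{cor:stat}
For every $\delta>0$ there is $h_0>0$, depending only on $\delta$, $|\A|$,
$|\theta|$ and $d$, with the following property. For every stationary channel $N$
with $h(N)\le h_0$ and every rate $R$ with $\delta\le R\le C_s(N;r)-2\delta$, all
limit points of $-\frac1n\ln\epsilon_n(R,1)$ lie in the interval
\[
\Bigl[\frac{\delta}{32|\A|^2\log d}\,h(N),\ \ |\A|^2\ln|\A|\;h(N)\Bigr].
\]
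\end{corollary}

\begin{proof}
Here $\Delta_n=nh(N)$. Choose $h_0$ such that $\delta h_0/(32|\A|^2\log d)$ is at
most the constant $c$ in \eqref{eq:upper}, and $|\A|^2h_0\log|\A|<\delta$. Then
\eqref{eq:upper} gives the left endpoint, and \eqref{eq:lower} gives the right one.
\end{proof}

The following example shows that the distance to a symmetrizable channel in trace
norm does not decide the dichotomy. It also shows that the capacity can vanish
although no single use is symmetrizable.

\begin{example}\label{ex}
Let $\A=\theta=\{0,1\}$, and let $H=H'=\mathbb C^5$ with basis
$|0\rangle,\ldots,|4\rangle$. Let all $V_t(a)$ be equal. We start from the adder
channel $N^0$ given by $W_t(a)=|a+t\rangle\langle a+t|$, whose legal part is the
one in \cite[Example 5.1]{BCDN}. It is symmetrized by $\tau_a=\delta_a$.

For this channel $\Phi_n=n/2$. Indeed, a uniform state turns it into an erasure
channel of capacity $1/2$. Conversely, a uniform input yields at least $1/2$ bit
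for every state distribution, and $\Phi$ is superadditive.

We consider two perturbations, both at distance $\eta\in(0,1]$ from $N^0$.
\begin{enumerate}
\item[(a)] Let
$W_t(a)=(1-\eta)|a+t\rangle\langle a+t|+\eta|3+a\rangle\langle3+a|$. For the pair
of letters $(0,1)$, the fidelity in \eqref{eq:h} is
$(1-\eta)\sqrt{\tau_0(0)\tau_1(1)}$. Hence $h=\eta/2$.
\item[(b)] Replace only $W_1(0)$, by the pure state with vector
$\sqrt{1-\eta^2}\,|1\rangle+\eta|3\rangle$. The fidelity is now
$\sqrt{1-\eta^2}\sqrt{\tau_0(0)\tau_1(1)}$. Hence
$h=(1-\sqrt{1-\eta^2})/2$, which lies between $\eta^2/4$ and $\eta^2/2$.
\end{enumerate}
Let the $i$-th use have parameter $\eta_i=i^{-s}$, where $s>0$. By Lemma
\ref{lem:Phi}.3, $\Phi_n=n/2+o(n)$, so $C_s(\bN;r)=1/2$ in both cases. Theorem
\ref{thm:dich} gives
\[
\text{(a)}\quad C_s(\bN)=\begin{cases}1/2,&s\le1,\\0,&s>1,\end{cases}
\qquad\qquad
\text{(b)}\quad C_s(\bN)=\begin{cases}1/2,&s\le1/2,\\0,&s>1/2.\end{cases}
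\]
At $s=1$ in (a) and at $s=1/2$ in (b), $\Delta_n$ is of order $\ln n$. By
Corollary \ref{cor:order}, the least error of deterministic secure codes at any
rate in $(0,1/2)$ is then $n^{-\Theta(1)}$.
\end{example}

\subsection{Super-Activation}

In \cite{BCDN}, a symmetrizable channel is activated by running an insecure
non-symmetrizable channel in parallel with it at every use. We can now say
exactly how often the second channel is needed.

\begin{corollary}\label{cor:super}
Let $N\in\mathcal N$ be symmetrizable and let $N'\in\mathcal N$ be
non-symmetrizable. Let $\mathcal Z\subset\mathbb N$ have density zero. Put
$N_i=N'$ for $i\in\mathcal Z$ and $N_i=N$ otherwise. Then
\[
C_s(\bN)=\begin{cases}C_s(N;r)&\text{if }\mathcal Z\text{ is infinite},\\
0&\text{if }\mathcal Z\text{ is finite}.\end{cases}
\]
\end{corollary}

\begin{proof}
We have $\Delta_n=h(N')\,|\mathcal Z\cap\{1,\ldots,n\}|$ with $h(N')>0$. By Lemma
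\ref{lem:Phi}.3, $\Phi_n$ differs by $o(n)$ from its value for the stationary
channel $N$. Now apply Theorem \ref{thm:dich}.
\end{proof}

For instance, take $N=N^0$ from Example \ref{ex}, and let $N'$ give the input
letter without noise to both the receiver and the eavesdropper. Each channel has
deterministic secrecy capacity zero. Yet any infinite set of uses of $N'$ of
density zero raises the capacity to $1/2$. For classical channels without an
eavesdropper, Corollary \ref{cor:super} replaces the sufficient number
$(\log n)^a$ of \cite[Remark 3]{PS} by any unbounded number, and shows that a
bounded number is not enough.

\section{Conclusion}\label{sec:concl}

For channels on fixed finite alphabets and spaces, one additive quantity governs
the Ahlswede dichotomy: the accumulated defect plus the logarithm of the size of
the common randomness. Its divergence is necessary and sufficient for attaining a
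positive randomness-assisted secrecy capacity. While it is sublinear in the block
length, it also determines the logarithm of the least error up to constant
factors and a bounded additive term.

Several questions remain open. The coefficients of $\Delta_n$ in \eqref{eq:upper}
and \eqref{eq:lower} differ, and we have not determined the exact one. The
constants $c$ and $n_0$ in Theorem \ref{thm:finite} are not explicit, because
Lemma \ref{lem:blocks} uses Fekete's lemma. The value of the capacity is given by
a multi-letter expression, although the criterion for attaining it is
single-letter. Finally, we have not treated alphabets or dimensions that grow
with time.

\end{document}
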